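# ON THE RANGE OF A PIECEWISE AFFINE FUNCTION WITH LIPSCHITZIAN INVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets with nonempty interior occur as the range of a piecewise affine function $f:R^n\to R^n$ whose multivalued inverse is Lipschitzian on that range. We show that such a range is simply connected and has finite reduced homology groups, and that the same holds for its interior and for its iterated links at boundary points. For sets that agree with a cone outside a bounded region, these conditions, imposed also at infinity, are sufficient. This determines the possible full-dimensional shapes of the range near a boundary point where the inverse is pseudo-Lipschitzian. It also shows that, as $n$ varies, the homotopy types of ranges are exactly those of the finite simply connected complexes with finite reduced homology. The range is contractible if $n\le4$ or if the branching number is at most four, but it need not be contractible in $R^5$. Along the way we answer a question of Gowda and Sznajder. The construction rests on an existence theorem for branched coverings of singular spaces by spheres.

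**Key words.** Piecewise affine function, Lipschitzian inverse, pseudo-Lipschitzian mapping, branched covering.

**AMS subject classifications.** 90C33, 49J53, 57M12

## 1. Introduction.

Let $f:R^n\to R^n$ be piecewise affine with range $X$, and let $B$ be the closed unit ball. The inverse $f^{-1}$ is *Lipschitzian* on $X$ if, for some $\lambda>0$,

$$f^{-1}(y)\subseteq f^{-1}(z)+\lambda\|y-z\|B\quad\text{for all } y,z\in X. \tag{1}$$

It is *pseudo-Lipschitzian* around $(f(x^*),x^*)$ if (1) holds for $y,z\in X$ near $f(x^*)$ after the left side is intersected with a neighborhood of $x^*$. As in [8], neither definition requires $f$ to be onto, even locally. For example, $x\mapsto(|x_1|,\dots,|x_n|)$ satisfies (1), and its range is an orthant.

This paper asks *which sets can be the range*. In other words, what can the set of solvable right-hand sides look like if all solutions of $f(x)=y$ are stable under solvable perturbations of $y$? We consider only ranges with nonempty interior.

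Call a space *rationally contractible* if it is simply connected and has the rational homology of a point. We show that $X$, its interior, and its iterated links at boundary points are rationally contractible (Theorem 3.1). Our main result, Theorem 4.1, says that when $X$ agrees with a cone outside a bounded set, these conditions, together with the same ones at infinity, characterize ranges. No regularity of the boundary is assumed. The theorem settles the local problem (Corollary 4.6) and the problem up to homotopy type (Corollary 4.7). Three lines of earlier work are relevant.

In [7], [8], Gowda and Sznajder showed that for surjective $f$, and locally at interior points of $X$, the Lipschitzian property amounts to coherent orientation. For affine variational inequalities, Dontchev and Rockafellar [3] showed that at interior points it forces local uniqueness. Coderivative tests for the property relative to a set are given in [11], [18]. These results test a given mapping, and do not say which ranges are possible.

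Extending work of Stone [17] on linear complementarity problems, Gowda and Sznajder [8] proved that $int\,X$ is connected under (1). For branching number at most four, they split $f^{-1}$ into single-valued branches provided that $int\,X$ is simply connected, and asked whether this proviso is needed. Theorem 3.1 shows that it always holds, whatever the branching number.

To construct functions with a given range, we cover the double of the range by a sphere. Existence theorems for branched coverings of manifolds were proved by Edmonds [4] in dimension three and by Piergallini and Zuddas [13] in dimension four; see [10] for the situation in higher dimensions. Our doubles are in general not manifolds, so that even general position is unavailable in them. The covering result that we prove, Theorem 4.2, allows singularities.

## 2. Preliminaries.

A continuous $f:R^n\to R^n$ is *piecewise affine* if it is affine on each cell of a finite subdivision of $R^n$ into convex polyhedral sets. Its *branching number* is the largest number of $n$-cells sharing a face of dimension $n-2$. A *polyhedron* in $R^n$ will mean a finite union of convex polyhedral sets. A set is *Lipschitz path-connected* if any two of its points are joined in it by a polygonal path whose length is at most a fixed multiple of their distance. We use the following facts from [8, Propositions 3.4 and 5.1, Theorems 4.1 and 4.4].

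PROPOSITION 2.1. *Let $f$ be piecewise affine, with range $X$ and $int\,X\ne\emptyset$.*

*(a) $f^{-1}$ is lower semicontinuous on $X$ if and only if $f:R^n\to X$ is open. This follows from (1), and it implies (1) when $X$ is Lipschitz path-connected.*

*(b) If $f^{-1}$ is lower semicontinuous on $X$, all the matrices of $f$ are nonsingular.*

*(c) If moreover the branching number is at most four and $int\,X$ is simply connected, then over $int\,X$ the inverse consists of finitely many piecewise affine functions with disjoint images.*

Manifolds, balls and spheres are piecewise linear (PL), and so are the maps that we construct. We use the standard theorems on general position, regular neighborhoods and handle cancellation [9], [14]. In particular, homotopic embeddings of a finite graph in a boundaryless manifold of dimension at least four are related by a compactly supported ambient isotopy. We write $lk(t)$ for the link of a simplex $t$ and $U_t$ for its open star.

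A map is *nondegenerate* if it is injective on each simplex of some triangulation. For a nondegenerate simplicial map between oriented $n$-complexes, an $n$-simplex of the domain is *positive* or *negative* according as its orientation is preserved or reversed. The map is *positive* if all $n$-simplices are.

Two further tools are needed. Simply connected spaces are understood to be nonempty and connected.

**(N)** Suppose a space has a locally finite cover by open sets, or by CW subcomplexes, whose nonempty intersections are simply connected. Then it has the same components and fundamental group as the nerve of the cover [2]. If these intersections are rationally contractible, it also has the same rational homology, by Mayer–Vietoris.

**(S)** For a simply connected space, the groups $\pi_i\otimes Q$ vanish for all $i<m$ if and only if the groups $\tilde H_i(\cdot\,;Q)$ do. In that case the Hurewicz map $\pi_m\otimes Q\to H_m(\cdot\,;Q)$ is an isomorphism [16].

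The next two definitions are recursive.

DEFINITION 1. *A subpolyhedron $Y\neq S^n$ of $S^n$ is a* Q-disc *if it is rationally contractible and its link at each point of its topological boundary $\partial Y$ is a Q-disc in $S^{n-1}$. For $n=0$, this means that $Y$ is a point.*

DEFINITION 2. *A* Q-sphere *of dimension $0$ is a pair of points. A Q-sphere of dimension $n\ge1$ is a compact polyhedron that has the rational homology of $S^n$, is simply connected if $n\ge2$, and has a Q-sphere of dimension $n-1$ as its link at every point.*

Every $n$-ball in $S^n$ is a Q-disc. The link of a simplex is an iterated link of points. Hence the links of boundary simplices of a Q-disc are Q-discs, and the links of simplices of positive codimension in a Q-sphere are Q-spheres.

In a Q-sphere $N$ of dimension $n\geq 1$, each $(n-1)$-simplex lies in two $n$-simplices. Any two $n$-simplices are joined by a *gallery*, that is, a chain in which consecutive members share an $(n-1)$-face. If both contain a simplex $t$, all members can be taken to contain $t$. As $H_n(N;Q)\neq0$, we can orient $N$. Under a positive map from a closed oriented $n$-manifold to $N$, adjacent $n$-simplices go to adjacent ones, so galleries lift. Such a map is therefore open and onto, and it is a covering outside the $(n-2)$-skeleton.

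PROPOSITION 2.2.

*(a) Let $X$ be a rationally contractible polyhedron in $R^n$ or $S^n$ whose links at boundary points are Q-discs. Then $int\,X$ is rationally contractible.*

*(b) If $Y\subset S^n$ is a Q-disc, then the double $DY$, made of two copies of $Y$ glued along $\partial Y$, is a Q-sphere.*

*(c) In a triangulated Q-sphere $N$ of dimension $n\ge2$, the complement $N^\circ$ of the $(n-3)$-skeleton is a simply connected manifold.*

*Proof.* Each part is proved by induction on $n$, the lowest case being clear.

(a) Triangulate $X$, and cover $int\,X$ by the open stars of the vertices of $X$. The set $U_t\cap int\,X$ is contractible if $t\not\subseteq\partial X$. Otherwise it is homotopy equivalent to the interior of the Q-disc $lk(t)$. The nerve is $X$, and (N) applies.

(b) The links in $DY$ are spheres or doubles of Q-discs. With rational coefficients, excision and duality give

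$$\tilde H_i(DY)\cong H_i(DY,Y)\cong H_i(Y,\partial Y)\cong H^{n-i}(int\,Y).$$

By (a), $DY$ has the rational homology of $S^n$. For $n\ge2$ we also get $H_1(Y,\partial Y)=0$. Thus $\partial Y$ is connected, and $DY$ is simply connected by van Kampen's theorem.

(c) Q-spheres of dimension at most one are spheres, so $N^\circ$ is a manifold. The set $U_t\cap N^\circ$ is contractible if $\dim t\ge n-2$, and is homotopy equivalent to $lk(t)^\circ$ otherwise. Apply (N). □

## 3. Necessary conditions.

The restrictions on the range need only lower semicontinuity. The proof adapts the classical transfer for branched coverings (see [1]) to maps that fold.

THEOREM 3.1. *Let $f:R^n\to R^n$ be piecewise affine, with range $X\ne R^n$ and $int\,X\ne\emptyset$. If $f^{-1}$ is lower semicontinuous on $X$, then:*

*(a) $X$ and $int\,X$ are rationally contractible.*

*(b) The link of $X$ at every boundary point is a Q-disc.*

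*(c) There is an integer $d\ge1$ such that $|f^{-1}(y)|=2d$ for almost all $y\in X$, and $d$ annihilates $\tilde H_*(X;Z)$.*

*Proof.* We prove (a) and (b) also for nondegenerate maps $f:S^n\to S^n$ that are open onto their range $X\ne S^n$, and use induction on $n$. For $S^0$ and $S^1$ the range is a point or an arc. So we may assume that the domain is simply connected.

By Proposition 2.1, $f$ is proper and has finite fibers. Choose locally finite triangulations that make it simplicial. Openness then says:

$$\text{every simplex of } X \text{ containing } f(s) \text{ is the image of a simplex containing } s. \tag{2}$$

A given point $f(x)\in\partial X$ may be taken to be a vertex. Property (2) passes to the induced map from the sphere $lk(x)$ onto the link of $X$ at $f(x)$. The induction hypothesis now gives (b).

Let $\tilde X\to X$ be any connected covering, oriented by pulling back the orientation of $X$, and let $u$ be a lift of $f$. Then $u$ satisfies (2), so it is onto and the covering is finite. Any two $n$-simplices of $\tilde X$ are joined by a gallery, which can be taken in the star of any common face. This is because the domain has this property and (2) holds.

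For a simplex $s$ of the domain and an $n$-simplex $\tau\supseteq u(s)$, let $m(s)$ be the number of positive $n$-simplices over $\tau$ that contain $s$. Suppose $\tau$ and $\tau'$ share an $(n-1)$-face $\rho$. By (2), the two $n$-simplices on any simplex over $\rho$ map onto $\tau$ and $\tau'$, and so have the same sign. Hence $m(s)$ does not depend on $\tau$. Neither does the total number $d$ of positive simplices over $\tau$, nor the number of negative ones.

Since $X$ is a proper subset, some $(n-1)$-simplex $\rho$ lies in just one $n$-simplex $\tau$. The simplices over this $\tau$ are paired across the simplices over $\rho$, with opposite signs. So there are $d$ of each sign, and $d\ge1$. The existence of $\rho$ also gives $H_n(\tilde X)=0$.

Define $T(t)=\sum_{u(s)=t}m(s)\,s$, orienting each $s$ like $t$. If $t'$ is a facet of $t$ and $u(s')=t'$, then $m(s')$ is the sum of $m(s)$ over the simplices $s\supset s'$ lying over $t$. Thus $T$ is a chain map, and $u_*T$ is multiplication by $d$. The domain has no homology in degrees $0<i<n$, so $d$ annihilates $\tilde H_*(\tilde X;Z)$. Taking $\tilde X=X$ proves (c).

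Now take the universal covering. The polyhedron $X$ has the homotopy type of a finite complex, and both $X$ and $\tilde X$ are rationally acyclic. Their Euler characteristics give

$$1=\chi(\tilde X)=|\pi_1(X)|\,\chi(X)=|\pi_1(X)|.$$

Hence $X$ is rationally contractible, and so is $int\,X$ by Proposition 2.2(a). □

COROLLARY 3.2. *In Theorem 3.1, $X$ is contractible if $n\le4$ or if the branching number of $f$ is at most four. In the latter case there are continuous piecewise affine functions $g_i:X\to R^n$ with $f^{-1}(y)=\{g_1(y),\dots,g_{2d}(y)\}$ for all $y\in X$.*

*Proof.* The set $X$ is homotopy equivalent to its intersection with a large cube. By Alexander duality, $H_i(X;Z)$ is torsion-free for $i\ge n-2$. If $n\le4$, then $X$ is therefore acyclic and simply connected, hence contractible.

If the branching number is at most four, Theorem 3.1(a) and Proposition 2.1(c) give the branches $g_i$ over $int\,X$. Each is affine on every open $n$-simplex of $X$. The affine maps belonging to adjacent simplices agree on their common face. Using galleries in stars, we see that they fit together continuously on $X$. Every $n$-simplex of the domain lies in the image of some $g_i$, which gives the formula. Since $f\circ g_1$ is the identity, $X$ is contractible. □

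**Remark.** This answers the question raised after Theorem 4.1 in [8]: the hypothesis of simple connectedness there can be deleted.

## 4. The characterization of ranges.

A polyhedron $X\subseteq R^n$ is *conical at infinity* if it agrees with a cone $X_\infty$ outside the interior of a cube $C$ centered at the origin. Cones need not be convex. The *link at infinity* is $X\cap\partial C$, regarded as a subset of the sphere $\partial C$. Here is our main result.

THEOREM 4.1. *Let $X\ne R^n$ be a polyhedron in $R^n$ that has nonempty interior and is conical at infinity. The following are equivalent:*

*(a) $X$ is the range of a piecewise affine $f:R^n\to R^n$ whose inverse is Lipschitzian on $X$.*

*(b) $X$ is rationally contractible, and its links at all boundary points and at infinity are Q-discs.*

*If $X$ is a cone, these conditions hold if and only if $X\cap\partial C$ is a Q-disc, and $f$ can then be chosen positively homogeneous.*

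The function in (a) will come from the following covering theorem.

THEOREM 4.2. *Let $N$ be an oriented Q-sphere of dimension $n$, and let $v\in N$. There is a positive map $\varphi:S^n\to N$ such that $\varphi^{-1}(v)$ is a single point.*

For $n\le3$, a Q-sphere is a manifold and hence a sphere; for $n=3$ this is the Poincaré conjecture [12]. So we let $n\ge4$ and assume Theorem 4.2 in dimension $n-1$. Propositions 4.4 and 4.5 below make up the induction step. They use a substitute for general position, which is proved in the Appendix.

LEMMA 4.3. *Let $N$ be an oriented Q-sphere of dimension $m\ge2$.*

*(a) There is a nondegenerate map $S^m\to N$ of positive degree.*

*(b) Let $S_0,S_1$ be finite disjoint unions of oriented $m$-spheres, and let $u_i:S_i\to N$ be nondegenerate maps of the same degree. Then, for some $p\ge1$, there is a nondegenerate map $P\to N\times[0,1]$, where $P$ is an $(m+1)$-sphere with holes and has oriented boundary $pS_0-pS_1$, that equals $(u_i,i)$ on each copy of $S_i$.*

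Let $\mathcal H$ be the class of closed oriented $n$-manifolds each of whose components is $S^n$ or a connected sum of copies of $S^1\times S^{n-1}$. By *tubing* we mean removing the interiors of two disjoint $n$-balls and identifying their boundaries by an orientation-reversing homeomorphism. Tubing either forms the connected sum of two components or adds a summand $S^1\times S^{n-1}$. So it preserves $\mathcal H$.

PROPOSITION 4.4. *There is a positive map from a nonempty member of $\mathcal H$ to $N$.*

*Proof.* Call $g:M\to N$ *admissible* if $M\in\mathcal H$ and $g$ is nondegenerate of positive degree. Such maps exist by Lemma 4.3(a). Let $Neg(g)$ be the image of the union of the closed negative simplices.

Fix a triangulation of $N$. Let $K$ be a subcomplex, possibly empty, and let $t$ be a simplex not in $K$ with $\partial t\subseteq K$. Given an admissible $g$ for which $Neg(g)$ misses $K$, we construct one for which it misses $K\cup t$. Repeating this for all simplices proves the proposition. Let $x$ be the barycenter of $t$.

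*Step 1: clearing the point $x$.* For this step, subdivide so that $g$ is simplicial, $x$ is a vertex whose closed star $x*\Lambda$ misses $K$, and the closed stars $B_1,\dots,B_s$ of the points of $g^{-1}(x)$ are disjoint. The degrees of the maps $\partial B_a\to\Lambda$ add up to $d=\deg g$. By the induction hypothesis there is a positive map $\psi:S^{n-1}\to\Lambda$, of degree $e>0$ say.

Apply Lemma 4.3(b) to $\Lambda$, with $u_0$ consisting of $e$ copies of $g|\bigcup\partial B_a$ and $u_1$ consisting of $d$ copies of $\psi$. Write $x*\Lambda$ as the union of a shell $\Lambda\times[0,1]$, with outer boundary $\Lambda\times\{0\}$, and a smaller cone.

Take $pe$ copies of $M$, remove the interiors of all the $B_a$, and glue in $P$, mapped into the shell. Fill the remaining $pd$ holes with balls, each mapped onto the smaller cone by the cone on $\psi$. The new manifold comes from copies of $M$ and one sphere by tubing. The new map is positive over a neighborhood of $x$, and nothing has been added outside $x*\Lambda$ except copies of $g$. So we may assume that $Neg(g)$ misses $K\cup\{x\}$. If $t$ is a vertex, we are done.

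*Step 2: separating copies along $t$.* For some $0<a<b<1$, the set $Neg(g)\cap t$ lies in the shell

$$t(a,b)=\{x+r(y-x):\ y\in\partial t,\ a\le r\le b\}.$$

Triangulate $t$ by using the standard ordered triangulation of $\partial t\times[0,1]$ on each of $t(a,b)$ and $t(b,1)$, and coning the rest from $x$. The combinatorial type does not depend on $a$ and $b$. So for any $0<a'<b'<1$ there is a simplicial homeomorphism of $t$ that fixes $\partial t$ and takes $t(a,b)$ to $t(a',b')$. Join it with the identity of $lk(t)$, and extend by the identity to $N$.

The homeomorphisms so obtained preserve orientation, preserve each simplex of $N$, and fix $K$. They are all affine on the simplices of one subdivision of $N$, which does not depend on $a',b'$. Refine this subdivision to $N_1$, and subdivide $M$, so that $g:M\to N_1$ is simplicial.

Let $\ell$ be the number of negative simplices of $M$ multiplied by the number of $n$-simplices of $N_1$. We may assume $\ell\ge1$. Now choose $\ell+1$ disjoint intervals $[a',b']$, and let $h_0,\dots,h_\ell$ be the corresponding homeomorphisms. The compact sets $R_i=Neg(h_ig)$ miss $K$ and meet $t$ in pairwise disjoint sets.

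Let $W$ be the set of points of $N$ whose barycentric coordinates at the vertices of $t$ add up to at least $1-\varepsilon$. It is a neighborhood of $t$ and meets each simplex of $N$ in a convex set. Choose $\varepsilon>0$ so small that

$$\text{the sets } R_0\cap W,\dots,R_\ell\cap W \text{ are pairwise disjoint.} \tag{3}$$

*Step 3: cancelling.* For each ordered pair $i\ne j$ in $\{0,\dots,\ell\}$, take a copy $M_{ij}$ of $M$, mapped to $N$ by $h_ig$. Consider the $n$-dimensional sets of the form

$$h_ig(\sigma)\cap h_j(\tau)\cap W, \tag{4}$$

where $\sigma$ is a negative simplex of $M_{ij}$ and $\tau$ is an $n$-simplex of $N_1$. These are convex polytopes. Call their preimages in the respective $\sigma$ the *pieces* of $M_{ij}$. The pieces are $n$-balls with disjoint interiors, and $M_{ij}$ has at most $\ell$ of them.

Assign the pieces of $M_{ij}$ to distinct members of the family $M_{jk}$, $k\neq j$, which has $\ell$ members. Since $\deg g>0$, each $M_{jk}$ has a positive simplex over $h_j(\tau)$. Lift the set (4) to such a simplex in the assigned copy, and call this lift the *partner* of the piece.

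The partner lies over $R_i\cap W$. By (3), it misses all negative simplices of $M_{jk}$, and hence all pieces. Two partners in the same $M_{jk}$ belong to different values of $i$, so they too are disjoint by (3).

Now tube each piece to its partner, one after another, identifying boundary points that have the same image in $N$. The identification reverses orientation, because the piece is negative and the partner is positive. By the preceding paragraph, the remaining pieces and partners stay embedded, with the same disjointness properties, after each tubing.

The result is an admissible map of degree $\ell(\ell+1)\deg g$. Its negative simplices map into $\bigcup R_i$ and into the closure of $N\setminus W$. Their images therefore miss $K\cup t$. □

PROPOSITION 4.5. *The map in Proposition 4.4 can be chosen to have domain $S^n$ and a single point over $v$.*

*Proof.* We use the classical operation of cutting two sheets and regluing them crosswise. Let $V\subset N$ be an orientable handlebody, that is, an $n$-ball with $1$-handles attached, with $v\in\partial V$. We can identify $V$ with

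$$\{(y,s):\ y\in F,\ |s|\le\mu(y)\},$$

where $F$ is an $(n-1)$-dimensional handlebody, $\mu\ge0$ is a PL function vanishing exactly on $\partial F$, and $v\in\partial F\times\{0\}$.

Suppose that $V$ has two disjoint lifts $V_1,V_2$ under a positive map. Cut both along $F\times\{0\}$, and glue the upper half of each to the lower half of the other. We call this *crossing*. It gives a positive map and identifies the two lifts of $v$. The four halves are collars, pinched along $\partial F$, attached to the complement of $int\,V_1\cup int\,V_2$. Absorbing these collars shows that the new domain is this complement, with $\partial V_1$ glued to $\partial V_2$ by the reflection $\theta(y,s)=(y,-s)$. If $V$ is a ball, this is a tubing.

Let $\varphi:M\to N$ be given by Proposition 4.4, and make it simplicial with $v$ a vertex. Let $V$ be a small $n$-simplex with vertex $v$ that otherwise lies in an open $n$-simplex of $N$. As $\varphi$ is open, two distinct points over $v$ lie in disjoint lifts of $V$, and crossing merges them. Repeating this, we may assume that $\varphi^{-1}(v)$ is a point. Then $M$ is connected. So $M=\partial H$, where $H$ is an orientable $(n+1)$-dimensional handlebody with, say, $r$ handles. If $r=0$ we are done.

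Triangulate again, and let $E$ be the $(n-2)$-skeleton of $N$, so that $\varphi$ is a covering over $N\setminus E$. Let $\Theta$ be a wedge of $2r$ circles $\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_r$. By general position there is a map $\iota_1:\Theta\to M\setminus\varphi^{-1}(E)$ such that $\varphi\iota_1$ is an embedding, the $\iota_1(\alpha_i)$ are the standard generators of $\pi_1(M)$, and the $\iota_1(\beta_i)$ are null-homotopic. Let $\iota_2$ be $\iota_1$ composed with the interchange of $\alpha_i$ and $\beta_i$ for all $i$.

By Proposition 2.2(c), the embeddings $\varphi\iota_1$ and $\varphi\iota_2$ are homotopic in the manifold $N^\circ$. Since $n\ge4$, there is an orientation-preserving homeomorphism $h$ of $N$, compactly supported in $N^\circ$, with $h\varphi\iota_2=\varphi\iota_1$. In particular, $h$ is the identity near $v$.

Take a regular neighborhood of $\varphi\iota_1(\Theta)$ in the connected manifold $N\setminus(E\cup h(E))$. Join it by a thin tube in this manifold to a small simplex at $v$, as above, and call the resulting handlebody $V$. The maps $\iota_1$ and $\iota_2$ determine lifts of $V$ under $\varphi$ and $h\varphi$. Cross these lifts in the disjoint union of the two maps. We obtain a positive map $M^*\to N$ with a single point over $v$.

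It remains to identify $M^*$. It is the boundary of

$$H\cup(V\times[1,2])\cup H,$$

where $V\times\{1\}$ is attached by the first lift, and $V\times\{2\}$ by the second lift composed with $\theta$. The product $V\times[1,2]$ contributes one $1$-handle, which joins the two copies of $H$ into a handlebody $H'$ with $2r$ handles. It also contributes one $2$-handle for each circle $\gamma$ of $\Theta$.

Since $\theta$ is homotopic to the identity of $V$, the attaching circle for $\gamma$ represents $\iota_1(\gamma)\iota_2(\gamma)^{-1}$, with the two factors in the two different copies. In each case one factor is trivial. Up to orientation and free homotopy, the attaching circles are thus exactly the $2r$ standard generators of $\pi_1(\partial H')$. As $\dim\partial H'=n\ge4$, they can be isotoped to the standard circles. The $2$-handles then cancel the $1$-handles, leaving a ball. Hence $M^*=S^n$. □

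This proves Theorem 4.2.

*Proof.* (of Theorem 4.1.) Assume (a). By Theorem 3.1, only the link at infinity has to be considered. The function $f^\infty(x)=\lim_{s\to\infty}f(sx)/s$ is piecewise linear, its matrices are among those of $f$, and its values lie in $X_\infty$. The convergence is uniform on bounded sets.

Let $x\in R^n$ and $0\ne z\in X_\infty$. For large $s$ we have $sz\in X$, so (1) gives $x_s$ with $f(x_s)=sz$ and $\|x_s-sx\|\le\lambda\|f(sx)-sz\|$. A limit point $x'$ of $x_s/s$ satisfies

$$f^\infty(x')=z,\qquad\|x'-x\|\le\lambda\|f^\infty(x)-z\|.$$

The case $z=0$ follows by taking limits. So $f^\infty$ has range $X_\infty$ and a Lipschitzian inverse. Also $X_\infty\ne R^n$, since otherwise $X$ would have a bounded nonempty complement and would not be rationally acyclic. Theorem 3.1(b), applied to $f^\infty$ at the origin, gives (b).

Assume (b), and put $Y=X\cap\partial C$. In the sphere $C\cup(v*\partial C)$, where $v$ is a new vertex, consider

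$$X^+=(X\cap C)\cup(v*Y).$$

The set $X\cap C$ is a deformation retract of $X$, and $Y$ is rationally contractible, so $X^+$ is rationally contractible. Its link at $v$ is $Y$, and its other links are links of $X$. Thus $X^+$ is a Q-disc with $v\in\partial X^+$.

Apply Proposition 2.2(b) and Theorem 4.2 to $DX^+$, and compose with the folding map $DX^+\to X^+$. This gives an open nondegenerate surjection $S^n\to X^+$ with a single point over $v$. Remove a small open cone about $v$, and remove its preimage, which is the interior of a ball. What remains of the domain is a ball, and what remains of $X^+$ is $X\cap C$ with a collar attached along $Y$. We thus obtain an open PL surjection

$$f_0:C\to X\cap2C\quad\text{with}\quad f_0^{-1}(\partial(2C))=\partial C.$$

Extend it by $f(sx)=sf_0(x)$ for $x\in\partial C$ and $s\ge1$. The extension is linear over each simplex of $\partial C$ on which $f_0$ is affine. So $f$ is piecewise affine with range $X$. The map $\partial C\to X\cap\partial(2C)$ is open, being the restriction of $f_0$ to a full preimage. Hence $f$ is open over each of the closed sets $X\cap2C$ and $X\setminus int(2C)$, and therefore $f:R^n\to X$ is open.

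By Proposition 2.1(a), it remains to see that $X$ is Lipschitz path-connected. Connected compact polyhedra have this property; in particular $X\cap4C$ and $X\cap(4C\setminus int\,C)$ do. Use the norm with unit ball $C$, and let $y,z\in X$ with $\|y\|\le\|z\|$. If $\|z\|\le4$, use the first of these sets. If $\|z\|>4$ and $\|y\|\ge\|z\|/4$, use a dilate of the second. In the remaining case $\|y-z\|\ge3\|z\|/4$, and radial segments together with a path in $X\cap4C$ give a path of length $O(\|z\|)$. This proves (a).

Finally, let $X$ be a cone for which $Y$ is a Q-disc. Theorem 4.2, applied to $DY$, gives an open PL surjection $\partial C\to Y$. Its positively homogeneous extension is open onto $X$, and satisfies (1) by the preceding paragraph. □

We now read off the local classification and the homotopy classification.

COROLLARY 4.6. *Let $T\ne R^n$ be a polyhedron that is a cone and has nonempty interior. The following are equivalent:*

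*(a) There is a piecewise affine $f:R^n\to R^n$ with $f(0)=0$ such that $f^{-1}$ is pseudo-Lipschitzian around $(0,0)$ and the range of $f$ agrees with $T$ near $0$.*

*(b) The link of $T$ at the origin is a Q-disc.*

*Proof.* Theorem 4.1 shows that (b) implies (a). Under (a), $f$ is open near $0$ as a map into its range, and it agrees near $0$ with a positively homogeneous piecewise linear map. By homogeneity, that map has range $T$ and is open onto $T$. Theorem 3.1(b) applies. □

COROLLARY 4.7. *A finite complex $L$ is homotopy equivalent to the range of a piecewise affine $f:R^n\to R^n$, for some $n$, with $int(ran\,f)\ne\emptyset$ and $f^{-1}$ Lipschitzian on the range, if and only if $L$ is rationally contractible. Any $n$ for which $L$ has a PL embedding in $R^n$ will do.*

*Proof.* Necessity follows from Theorem 3.1. Conversely, embed $L$ in $\{x_n<0\}$, and join a highest point of $L$ to the half-space $\{x_n\ge0\}$ by a vertical segment. Let $X$ be the union of this half-space with a regular neighborhood, in $\{x_n\le0\}$, of $L$ and the segment. Then $X$ is an $n$-manifold homotopy equivalent to $L$. Its links at boundary points and at infinity are balls, so Theorem 4.1 applies. □

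**Remarks.** The bound $n\le4$ in Corollary 3.2 is sharp. Let $m\ge2$. A solid torus in $R^3$ contains the mapping cylinder of the $m$-fold covering of its core. Cone off the free boundary circle in $R^4$, and suspend the result in $R^5$. This complex is simply connected, and its only nonzero reduced homology group is $H_2=Z/m$. Corollary 4.7 gives a range $X\subset R^5$ of this homotopy type.

Every piecewise affine $f:R^5\to R^5$ with this range and a Lipschitzian inverse has at least $2m$ solutions for almost every $y\in X$, by Theorem 3.1(c). Its inverse has no continuous selection on $X$, since $X$ is not contractible. Its branching number is at least five, by Corollary 3.2.

For sets that are not conical at infinity, Theorem 3.1 still gives necessary conditions, but we do not have an exact characterization. We also do not know which contractible ranges can be attained with branching number at most four.

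## 5. Appendix.

Here we prove Lemma 4.3. Fix a triangulation of the $m$-dimensional Q-sphere $N$, and let $\Sigma_c$ be its $(m-c)$-skeleton. A PL map $u$ from a compact $k$-manifold to $N$ is *allowable* if

$$\dim u^{-1}(\Sigma_c)\le k-c\quad\text{for all } c\ge1,$$

where a set of negative dimension is empty. Nondegenerate maps of $m$-manifolds are allowable. For an open set $U\subseteq N$, let $G(U)$ be the simplicial set of PL maps $\Delta^k\to U$ whose restrictions to all faces are allowable. We identify simplicial sets with their realizations.

This is the allowability condition of Goresky and MacPherson [6] for perversity zero. The simplicial set, and the idea of computing its homotopy groups on cones, are due to Gajer [5].

A simplicial map from a manifold with an ordered triangulation to $G(U)$ is the same thing as a PL map to $U$ that is allowable on each simplex. Such a map is allowable. We use two standard facts about a compact triangulated manifold $M$.

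**(A)** Suppose that $u:M\to U$ is allowable, and is allowable on each simplex of $\partial M$. Then a small isotopy of the triangulation, fixed on $\partial M$, makes $u$ allowable on every simplex. To see this, move the skeleta, one after another, into general position with respect to all the sets $u^{-1}(\Sigma_c)$; see [9, Chapter IV].

**(B)** A continuous map from $M$ to a simplicial set that is simplicial on $\partial M$ is homotopic, relative to $\partial M$, to a map that is simplicial for some triangulation extending that of $\partial M$ [15].

*Proof.* (of Lemma 4.3.) We first show that $G(U_t)$ is rationally contractible for every simplex $t$, by induction on $c=m-\dim t$. It is nonempty, since $U_t$ meets an open $m$-simplex. By (B), any map $S^k\to G(U_t)$, $k\ge0$, is homotopic to a simplicial map $u$.

Suppose $k\ge c-1$. Extend $u$ over the $(k+1)$-ball by coning to the barycenter of $t$. Each segment of this cone stays in one open simplex until it reaches the barycenter. For $c'\le c$, the preimage of $\Sigma_{c'}$ is therefore the cone on $u^{-1}(\Sigma_{c'})$, or just the apex if that set is empty. Its dimension is at most $k+1-c'$. For $c'>c$ the preimage is empty. So the extension is allowable, and $u$ is null-homotopic by (A).

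Suppose $k\le c-2$. Then $u$ misses $t$, so its image lies in the union of the sets $U_{t*w}$, where $w$ runs over the vertices of $lk(t)$. Put

$$G_t=\bigcup_w G(U_{t*w}).$$

Apply (A) first to a fine triangulation of $S^k$. Then apply it to the constant homotopy on $S^k\times[0,1]$, triangulated so as to extend the old and new triangulations at the two ends. This shows that $u$ is homotopic in $G(U_t)$ to a map into $G_t$.

By (N) and the induction hypothesis, $G_t$ is connected and has the fundamental group and rational homology of $lk(t)$, a Q-sphere of dimension $c-1\ge k+1$. By (S), $\pi_k(G_t)$ is trivial for $k\le1$ and is a torsion group otherwise. Thus $G(U_t)$ is simply connected and all its homotopy groups are torsion. It is rationally contractible by (S).

Now let $G$ be the union of the $G(U_w)$ over all vertices $w$ of $N$. It is simply connected by (N). Evaluation $G\to N$ sends each $G(U_t)$ into the contractible set $U_t$, so it is an isomorphism on rational homology, by Mayer–Vietoris. By (S), the degree homomorphism $\pi_m(G)\to Z$ is nonzero and its kernel is a torsion group.

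By (B), we obtain an allowable map $S^m\to N$ of positive degree. In part (b), (A) lets us regard $u_0$ and $u_1$ as simplicial maps into $G$. The classes of the components of $S_0$, minus those of the components of $S_1$, add up to an element of $\pi_m(G)$ of degree zero. Let $p$ be its order. Then $p$ copies of the given maps extend continuously to a map $P\to G$, and (B) gives an allowable extension $u:P\to N$. Pair $u$ with a PL function $P\to[0,1]$ that equals $i$ on the copies of $S_i$.

It remains to make these maps nondegenerate. In part (b), triangulate $P$ so that each simplex $\sigma$ maps affinely into a cell $t(\sigma)\times[0,1]$, with the simplex $t(\sigma)$ of $N$ as small as possible. Allowability gives

$$\dim\sigma\le\dim t(\sigma)+1.$$

Treat the simplices not contained in $\partial P$ in order of increasing dimension. When $\sigma$ is reached, its boundary is already mapped nondegenerately into the convex cell $t(\sigma)\times[0,1]$. Send the barycenter of $\sigma$ to a point of this cell outside the affine hulls of the images of the simplices of the subdivided $\partial\sigma$. This is possible because those hulls have smaller dimension than the cell. Extend over $\sigma$ by coning. The resulting map is nondegenerate and is unchanged on $\partial P$, which proves (b).

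For (a), use the same procedure with the cells $t(\sigma)$, noting that now $\dim\sigma\le\dim t(\sigma)$. The new map is homotopic to the old one along segments in these cells, so its degree is still positive. □

## REFERENCES

[1] I. Berstein and A.L. Edmonds, *The degree and branch set of a branched covering*, Invent. Math., 45 (1978), pp. 213-220.

[2] A. Björner, *Nerves, fibers and homotopy groups*, J. Combin. Theory Ser. A, 102 (2003), pp. 88-93.

[3] A.L. Dontchev and R.T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim., 6 (1996), pp. 1087-1105.

[4] A.L. Edmonds, *Deformation of maps to branched coverings in dimension three*, Math. Ann., 245 (1979), pp. 273-279.

[5] P. Gajer, *The intersection Dold-Thom theorem*, Topology, 35 (1996), pp. 939-967.

[6] M. Goresky and R. MacPherson, *Intersection homology theory*, Topology, 19 (1980), pp. 135-162.

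[7] M.S. Gowda and R. Sznajder, *On the Lipschitzian properties of polyhedral multifunctions*, Math. Programming, 74 (1996), pp. 267-278.

[8] M.S. Gowda and R. Sznajder, *On the pseudo-Lipschitzian behavior of the inverse of a piecewise affine function*, in Complementarity and Variational Problems: State of the Art, M.C. Ferris and J.-S. Pang, eds., SIAM, Philadelphia, 1997.

[9] J.F.P. Hudson, *Piecewise linear topology*, W.A. Benjamin, New York, 1969.

[10] F. Manin and E. Prywes, *On elliptic and quasiregularly elliptic manifolds*, arXiv:2410.19121.

[11] K. Meng, M. Li, W. Yao and X. Yang, *Lipschitz-like property relative to a set and the generalized Mordukhovich criterion*, arXiv:2009.10536.

[12] J. Morgan and G. Tian, *Ricci flow and the Poincaré conjecture*, American Mathematical Society, Providence, 2007.

[13] R. Piergallini and D. Zuddas, *Branched coverings of $CP^2$ and other basic 4-manifolds*, Bull. London Math. Soc., 53 (2021), pp. 825-842.

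[14] C.P. Rourke and B.J. Sanderson, *Introduction to piecewise-linear topology*, Springer-Verlag, Berlin, 1972.

[15] B.J. Sanderson, *The simplicial extension theorem*, Math. Proc. Cambridge Philos. Soc., 77 (1975), pp. 497-498.

[16] J.-P. Serre, *Groupes d'homotopie et classes de groupes abéliens*, Ann. of Math., 58 (1953), pp. 258-294.

[17] R.E. Stone, *Linear complementarity problems with an invariant number of solutions*, Math. Programming, 34 (1986), pp. 265-291.

[18] W. Yao and X. Yang, *Relative Lipschitz-like property of parametric systems via projectional coderivative*, arXiv:2210.11335.
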